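\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,tcolorbox,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtcolorbox{takeawaybox}{colback=white,colframe=black!40,boxrule=1pt}
\renewcommand{\hom}{\mathsf{hom}}
\newcommand{\HomInd}{\mathsf{HomInd}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\br}{br}
\DeclareMathOperator{\dist}{dist}

\title{Beyond Caterpillars: Lower-Order Expressivity\\ is as Hard as Polynomial Identity Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Message passing is as expressive as homomorphism counts over all trees. Caterpillar GNNs lower this expressivity by means of a polynomial-time canonization of the counts over caterpillars. We determine how far this approach extends.
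We prove that for \emph{every} class of trees that has unbounded pathwidth and excludes some tree as a topological minor, comparing homomorphism counts is as hard as polynomial identity testing (PIT). The class need not have any closure or definability property.
Among definable classes that exclude a tree, this yields a dichotomy: bounded pathwidth admits a polynomial-time canonization, and every other case is PIT-complete.
In particular, it is PIT-complete to decide whether two graphs receive equally many homomorphisms from each tree of maximum degree three.
Unconditionally, the incidence bases on which graph-level aggregation relies need exponentially many bits for every bounded-degree class of unbounded pathwidth.
The proof evaluates arithmetic circuits by quadratic maps between spheres.
\end{abstract}

\section{Introduction}

Learning on graphs begins with a decision about which graphs a model should tell apart. For message-passing graph neural networks (MPGNNs), the limit is color refinement \cite{Xu,Morris}, or equivalently the numbers of homomorphisms from all trees \cite{Dvorak,DGR}. Most work on expressivity raises this limit. \v{C}ern\'y \cite{Cat} proposed to lower it in a controlled way, by passing to a subclass $\F$ of trees that suits the task.

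The tool for doing so is a \emph{homomorphism canonization}, an invariant that retains the counts over $\F$ and forgets everything else. Graph-level aggregation (GLA) is such an invariant for caterpillars of bounded height \cite{Cat}. It is computed in polynomial time from a column basis of a walk-incidence matrix. Color refinement is a polynomial-time canonization for all trees. Both ends of the scale are therefore tractable.
\emph{We ask which classes of trees between these two ends admit an efficient canonization.}

Since discarding patterns simplifies the model, one might expect a positive answer for every reasonable class. The first step beyond caterpillars already shows otherwise. Allow the spine of a caterpillar to fork, so that it is a tree of maximum degree three. At every fixed height, comparing the resulting counts is equivalent to polynomial identity testing. PIT has efficient randomized algorithms, but a deterministic polynomial-time algorithm would prove long-open circuit lower bounds \cite{KI}. So would a polynomial-time canonization for forked caterpillars.

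The same obstacle appears for every class of unbounded pathwidth that excludes some tree as a topological minor, however few members the class has. For classes closed under topological minors, which include the whole caterpillar hierarchy, Table~\ref{tab:main} gives the complete picture. To our knowledge, PIT-hardness was previously known only for a class of bounded treewidth constructed for that purpose \cite{CS}.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Class of trees & Comparing counts & Polynomial-time canonization\\
\midrule
all trees & P-complete \cite{Grohe} & color refinement\\
all subcubic trees, but not all trees & \textbf{PIT-complete (ours)} & \textbf{would put PIT in P (ours)}\\
not all subcubic trees & in $\mathsf{NC}^2$ \cite{CS} & weighted automata, cf.\ \cite{Cat,Simp}\\
\bottomrule
\end{tabular}
\caption{Classes of trees closed under topological minors. Subcubic means maximum degree at most three.}
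\label{tab:main}
\end{table}

The difficulty in the proof is that trees and graphs are undirected. A gadget that carries a value through a gate also carries it backwards, where it may corrupt the inputs. We replace the gates by quadratic maps between spheres. For such a map, the signal that travels backwards is parallel to the input and does no harm.

We make three contributions.
\begin{enumerate}
\item We turn an arithmetic circuit into two graphs (Theorem~\ref{thm:gap}). If the circuit is zero, they agree on all trees that exclude a prescribed tree. If it is nonzero, they differ on \emph{every} tree of sufficiently large pathwidth.
\item We derive hardness for arbitrary classes (Theorem~\ref{thm:hard}) and a dichotomy for definable ones (Theorem~\ref{thm:dichotomy}). This covers graph convolutions with polynomial activations (Corollary~\ref{cor:examples}).
\item We show without any complexity assumption that incidence bases become exponentially long (Theorem~\ref{thm:bits}).
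\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

Graphs are finite, simple, undirected and uncolored. We write $[p]=\{1,\dots,p\}$. Norms and distances are Euclidean.

\paragraph{Trees.}
A tree $T$ \emph{contains} a tree $R$ if a subdivision of $R$ is a subgraph of $T$, that is, if $R$ is a topological minor of $T$. A class \emph{avoids} $R$ if none of its members contains $R$. Let $T_{c,t}$ be the complete $c$-ary tree of depth $t$. A class of trees has bounded pathwidth if and only if it avoids some $T_{2,t}$ \cite{RS}.

The \emph{branches} of a rooted tree are the subtrees rooted at the children of its root. For a rooted tree $T$ and $c\ge2$, let $\br_c(T)$ be the largest $t$ such that $T$ has a subdivision of $T_{c,t}$ that descends away from the root of $T$. For $t\ge1$,
\begin{equation}\label{eq:br}
\br_c(T)\ge t\iff\text{some branch has $\br_c\ge t$, or at least $c$ branches have $\br_c\ge t-1$.}
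\end{equation}
A \emph{caterpillar of height $h$} consists of a path, its spine, with a rooted tree of depth at most $h$ attached at each vertex \cite{Cat}. In a \emph{forked caterpillar}, the spine is any subcubic tree.

\paragraph{Expressivity and canonization.}
Let $\hom(T,G)$ be the number of homomorphisms from $T$ to $G$, and let $\hom(\F,G)$ be the vector of these numbers over $T\in\F$. The problem $\HomInd(\F)$ asks whether two given graphs satisfy $\hom(\F,G)=\hom(\F,H)$. A \emph{canonization over $\F$} maps graphs to strings so that two graphs receive the same string exactly when this equality holds. A polynomial-time canonization thus puts $\HomInd(\F)$ in P.

\paragraph{Identity testing.}
An \emph{arithmetic circuit} is a straight-line program with operations $+,-,\times$ on variables and the constants $0,1$. The problem PIT asks whether it computes the zero polynomial. Hardness refers to logspace many-one reductions. PIT reduces to its variable-free case by substituting constants obtained by repeated squaring \cite{ABKM,MW}.

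\paragraph{Definable classes.}
We call a class \emph{definable} if it is definable in counting monadic second-order logic. Such a class is recognizable \cite{Courcelle}. We use two upper bounds for a definable class $\F$ of trees. First, $\HomInd(\F)$ reduces to PIT, by \cite[Theorem~3.1]{CS} and \cite{MW}. Second, if $\F$ has bounded pathwidth, then $\HomInd(\F)$ lies in $\mathsf{C}_=\mathsf{L}\subseteq\mathsf{NC}^2$ \cite[Theorem~1.3]{CS}.

\section{Constructing Hard Pairs of Graphs}\label{sec:construct}

Part I describes graphs whose tree counts are governed by the moments of a set of points. Part II chooses points whose moments evaluate a circuit. Part III makes the outcome visible to every tree of large pathwidth. The proofs are in Appendices~\ref{app:points} and~\ref{app:stages}.

\subsection{Part I: Point Sets}

A \emph{point set} $\Omega$ is a nonempty finite multiset of vectors in $\Z^N$. Entries and multiplicities are written in unary, so both are polynomially bounded when $\Omega$ is computed in logspace. For $r\ge0$, its \emph{moment map} is
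\[
\mu_\Omega(u_1,\dots,u_r)=\sum_{\omega\in\Omega}\langle u_1,\omega\rangle\cdots\langle u_r,\omega\rangle\,\omega .
\]
In particular, $\mu_\Omega()$ is the sum of the points. Moment maps add under unions of point sets. We write $\mu_\Omega(u_I)$ when the arguments are the vectors $u_l$ with $l\in I$. Let $f(u)$ be the last coordinate of $u$, and let $\Lambda_s$ be the linear map that multiplies this coordinate by $s$.

\begin{lemma}\label{lem:graphs}
From a point set $\Omega$ one can compute in logspace two graphs $G,H$ for which there are vectors $m_s(T)\in\R^N$, indexed by rooted trees $T$ and continuous in $s\in[1,2]$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $T$ has branches $T_1,\dots,T_p$ and $u_l=\Lambda_s m_s(T_l)$, then $m_s(T)$ is a positive multiple of $\sum_{I\subseteq[p]}\mu_\Omega(u_I)$.
\item For an edge $e$ of a tree $T$, let $T_e',T_e''$ be the components of $T-e$, rooted at the ends of $e$. There are positive continuous functions $c_e$ such that
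\[
\hom(T,G)-\hom(T,H)=\int_1^2\sum_{e\in E(T)}c_e(s)\,f(m_s(T_e'))\,f(m_s(T_e''))\,ds .
\]
\end{enumerate}
\end{lemma}

\begin{takeawaybox}
Each rooted tree sends a message $m_s(T)$, formed from the messages of its branches by moment maps. The two graphs differ only in how they weigh the last coordinate.
\end{takeawaybox}

\subsection{Part II: Circuits on Spheres}

We bring a variable-free circuit into the form
\begin{equation}\label{eq:program}
v_0=1,\qquad v_i=(v_{i_1}-v_{i_2})\,v_{i_3}\quad\text{with }i_1,i_2,i_3<i,\quad i\in[L].
\end{equation}
This is a local rewriting: start with $v_1=(v_0-v_0)v_0=0$ and use $xy=(x-v_1)y$, $x-y=(x-y)v_0$ and $x+y=x-(v_1-y)$. After squaring the output, we may assume that $v_L\ge0$ and that the task is to test $v_L=0$.

\begin{lemma}\label{lem:hopf}
From \eqref{eq:program} one can compute in logspace coordinate spaces $W_0=\R,W_1,\dots,W_L$ of dimension $O(L^2)$ and homogeneous quadratic maps $q_i\colon W_{i-1}\to W_i$, with integer coefficients bounded by an absolute constant, such that
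\begin{equation}\label{eq:sphere}
\|q_i(x)\|=9\|x\|^2\qquad\text{for all }x\in W_{i-1}.
\end{equation}
Moreover, for the unit vectors $x_0=1$ and $x_i=q_i(x_{i-1})/9$, the first $i+1$ coordinates of $x_i$ form a positive multiple of $(v_0,\dots,v_i)$.
\end{lemma}

Let $W=W_0\oplus\dots\oplus W_L$, and let $Q\subseteq W$ be the cone of nonnegative combinations of $x_0,\dots,x_L$. These vectors may have exponentially many bits. They occur in the analysis but are never computed.

\begin{lemma}\label{lem:gamma}
Fix $d\ge2$. From \eqref{eq:program} one can compute in logspace a point set $\Gamma$ in $W$ such that $\mu_\Gamma(u_1,\dots,u_r)\in Q$ whenever $r\le d$ and $u_1,\dots,u_r\in Q$. Moreover, there are $c,c'>0$ with $\mu_\Gamma()=0$, $\mu_\Gamma(u)=cu$ and
\begin{equation}\label{eq:product}
\mu_\Gamma\Big(\sum_i a_ix_i,\sum_i b_ix_i\Big)=c'\sum_i\big(a_{i-1}b_{i-1}+a_ib_{i+1}+a_{i+1}b_i\big)x_i ,
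\end{equation}
where coefficients with indices outside $\{0,\dots,L\}$ are zero.
\end{lemma}

\begin{takeawaybox}
Where two branches meet, the term $a_{i-1}b_{i-1}$ advances the circuit by one gate. The other two terms travel backwards. By \eqref{eq:sphere}, they change only the lengths of earlier values and not their directions.
\end{takeawaybox}

\subsection{Part III: Stages}

Lemma~\ref{lem:gamma} gives no control at vertices with more than $d$ children, and a class that avoids a tree may have many such vertices. We therefore connect $k$ copies of the circuit in series. Each copy forms a \emph{stage}, and it starts the next one by making a designated coordinate, its \emph{flag}, positive.

A flag can become positive for two reasons: the circuit has a nonzero output, or more than $d$ branches that have started the stage meet at one vertex. We include the second mechanism on purpose. It ensures that the flag always exceeds the error within its stage, so that errors never cancel a positive signal. If the output is zero, then raising all $k$ flags requires a subdivision of $T_{d+1,k}$. If it is nonzero, then binary branching suffices.

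\begin{theorem}\label{thm:gap}
For every tree $R$ there is a logspace algorithm that maps an arithmetic circuit $\Phi$ to graphs $G,H$ and an integer $t$ such that, for every tree $T$:
\begin{enumerate}[label=(\alph*)]
\item if $\Phi=0$ and $T$ does not contain $R$, then $\hom(T,G)=\hom(T,H)$;
\item if $\Phi\ne0$ and $T$ contains $T_{2,t}$, then $\hom(T,G)>\hom(T,H)$.
\end{enumerate}
\end{theorem}

\begin{takeawaybox}
Part (b) makes no assumption about the rest of the tree. One reduction therefore serves all classes of unbounded pathwidth that avoid $R$.
\end{takeawaybox}

\section{Characterizing Tractability of Lower-Order Expressivity}\label{sec:char}

We now apply the construction to classes of trees. The proofs are in Appendix~\ref{app:classes}.

\subsection{Unbounded Pathwidth is as Hard as Identity Testing}

\begin{theorem}\label{thm:hard}
Let $\F$ be any class of trees of unbounded pathwidth. Then $\HomInd(\F)$ is P-hard. If $\F$ avoids some tree, then $\HomInd(\F)$ is PIT-hard.
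\end{theorem}

The class of all trees shows that the additional hypothesis cannot be dropped unless PIT is in P. For definable classes, the lower bound is matched.

\begin{theorem}\label{thm:dichotomy}
Let $\F$ be a definable class of trees that avoids some tree.
\begin{enumerate}[label=(\alph*)]
\item If $\F$ has bounded pathwidth, then it has a polynomial-time canonization, and $\HomInd(\F)$ is in $\mathsf{NC}^2$.
\item Otherwise, $\HomInd(\F)$ is PIT-complete.
\end{enumerate}
In particular, Table~\ref{tab:main} classifies all classes of trees closed under topological minors.
\end{theorem}

Part (a) combines known techniques \cite{Cat,Simp,CS}, and the hardness in part (b) is new. Theorem~\ref{thm:hard} also settles parallel tractability. Unless $\mathsf{NC}=\mathsf{P}$, a definable class of trees has $\HomInd(\F)\in\mathsf{NC}$ if and only if it has bounded pathwidth.

For a polynomial $\sigma$, a \emph{$\sigma$-convolutional network} computes $\mathbf h^{(0)}=\mathbf 1$ and
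\[
\mathbf h^{(\ell+1)}=\sigma\big(\mathbf A\,\mathbf h^{(\ell)}\,\mathbf W^{(\ell)}+\mathbf 1\,\mathbf b^{(\ell)}\big),
\]
and then sums over the vertices. Here $\mathbf A$ is the adjacency matrix, $\sigma$ acts entrywise, and the depth, widths and real parameters are arbitrary.

\begin{corollary}\label{cor:examples}
It is PIT-complete to decide whether two graphs agree on
\begin{enumerate}[label=(\alph*)]
\item the counts over trees of maximum degree at most $\Delta$, for each fixed $\Delta\ge3$;
\item the counts over forked caterpillars of height $h$, for each fixed $h\ge0$;
\item all $\sigma$-convolutional networks, for each fixed polynomial $\sigma$ of degree at least two.
\end{enumerate}
\end{corollary}

\subsection{Incidence Bases are Exponentially Long}

GLA compresses an incidence matrix with many columns by selecting a basis of its column space. The corresponding \emph{incidence matrix over $\F$} has a row for each vertex $v$ of $G$ and a column for each $T\in\F$ with a chosen root. Its entry counts the homomorphisms that send the root to $v$. A basis still has at most $|V(G)|$ elements, but it may be too long to write down.

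\begin{theorem}\label{thm:bits}
Let $\F$ be any class of trees of bounded degree and unbounded pathwidth. There are $\varepsilon>0$ and graphs $G$ of arbitrarily large order $n$ such that every rational basis of the column space of the incidence matrix over $\F$ has bit length at least $2^{n^\varepsilon}$.
\end{theorem}

\section{Related Work}

The caterpillar hierarchy and its canonization are due to \v{C}ern\'y \cite{Cat}, who extended the method to the graphs of pathwidth at most $k$ \cite{Simp}. Grohe, Rattan and Seppelt \cite{GRS} characterized the counts over bounded-degree trees by linear equations and separated them from color refinement. Their separation matches low-order power sums and converts weighted graphs into simple ones, and we use both ideas. Neuen and Seppelt \cite{NS} proved that distinct classes of forests closed under topological minors and unions have distinct expressivity. Table~\ref{tab:main} supplies the complexity along that hierarchy.

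B\"oker, Chen, Grohe and Rattan \cite{BCGR} began the systematic study of the complexity of $\HomInd$. Seppelt \cite{Seppelt} gave a randomized polynomial-time algorithm for definable classes of bounded treewidth. The closest result to ours is due to \v{C}ern\'y and Seppelt \cite{CS}. They reduced these problems to PIT and showed that \emph{there exists} a definable class of bounded treewidth for which the problem is PIT-complete. We obtain hardness within plain trees, and for \emph{every} class that meets two structural conditions.

The P-hardness in Theorem~\ref{thm:hard} adapts the parity gadgets of Grohe \cite{Grohe}, which go back to \cite{CFI}. Our quadratic maps are instances of the Hopf construction \cite{Hopf}. The set $\Gamma$ uses three classical devices: rational quadrature as in Hilbert's solution of Waring's problem, limited independence \cite{Joffe}, and reweighting by a Hermite polynomial.

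\section{Conclusion}

Among definable classes that avoid a tree, the automata approach behind GLA reaches every class of bounded pathwidth. An efficient canonization for any single further class would derandomize PIT. Since PIT is widely expected to be in P, this is a barrier and not a proof of impossibility. Theorem~\ref{thm:bits} does rule out explicit incidence bases in the bounded-degree case.

One family remains only partly classified. A definable class that is not closed under topological minors may avoid no tree and still be less expressive than color refinement. Its problem is P-hard and reduces to PIT, and we do not know a criterion for PIT-completeness there. Our graphs are also dense, so inputs of bounded degree deserve separate study.

\appendix

\section{Point Sets and Circuits}\label{app:points}

This appendix proves the three lemmas of Section~\ref{sec:construct}.

\subsection{From Points to Graphs}

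\begin{proof}[Proof of Lemma~\ref{lem:graphs}]
We treat repeated points as distinct elements. Put $C=1+2\max_{\omega\in\Omega}\|\omega\|^2$ and
\[
K_s[\omega,\omega']=C+\langle\omega,\Lambda_s\omega'\rangle .
\]
For $s\in[1,2]$, this matrix is symmetric with entries in $[1,2C-1]$. For $s\in\{1,2\}$ it is integral. In these two cases, define a bipartite graph on $\Omega\times\Z_{2C}\times\{0,1\}$ by joining $(\omega,i,0)$ to $(\omega',i',1)$ when $((i+i')\bmod 2C)<K_s[\omega,\omega']$. Let $G$ be the graph for $s=2$ and $H$ the graph for $s=1$. Every vertex over $\omega$ has exactly $K_s[\omega,\omega']$ neighbors over $\omega'$.

For a rooted tree $T$ with branches $T_1,\dots,T_p$ and any $s\in[1,2]$, define
\[
w_T(\omega)=\prod_{l=1}^p(K_sw_{T_l})(\omega)>0,\qquad z_T=\sum_\omega w_T(\omega),\qquad m_s(T)=\frac1{Cz_T}\sum_\omega w_T(\omega)\,\omega .
\]
Then $(K_sw_{T_l})(\omega)=Cz_{T_l}(1+\langle u_l,\omega\rangle)$. Expanding the product over $l$ proves (i).

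For $s\in\{1,2\}$, induction shows that $w_T(\omega)$ counts the homomorphisms that send the root to any given vertex over $\omega$. The total count is therefore $4Cz_T$. For all $s$, the number $z_T$ is the sum over maps $\varphi\colon V(T)\to\Omega$ of $\prod_{xy\in E(T)}K_s[\varphi(x),\varphi(y)]$. Since $\frac{d}{ds}K_s[\omega,\omega']=f(\omega)f(\omega')$, the product rule gives
\[
\frac{dz_T}{ds}=\sum_{e\in E(T)}C^2z_{T_e'}z_{T_e''}\,f(m_s(T_e'))\,f(m_s(T_e'')).
\]
Integration proves (ii).
\end{proof}

\subsection{From Circuits to Maps between Spheres}

\begin{proof}[Proof of Lemma~\ref{lem:hopf}]
Let $W_i=\R^{i+1}\times\mathbb C^{9i^2}$, regarded as a real coordinate space. Write $x\in W_{i-1}$ as $(\xi_0,\dots,\xi_{i-1},g)$, where $g$ is the complex part. For the gate $v_i=(v_{i_1}-v_{i_2})v_{i_3}$, put
\[
\zeta=\xi_0+\sqrt{-1}\,(\xi_{i_1}-\xi_{i_2})\in\mathbb C .
\]
Let $z$ be the complex vector that lists the entries of $3g$, the number $\xi_{i_1}+\xi_{i_2}$, and $n_j$ copies of $\xi_j$ for each $0\le j<i$. Here
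\[
n_j=9-\delta_{j,0}-2\delta_{j,i_1}-2\delta_{j,i_2}\ge4 .
\]
These multiplicities give $|\zeta|^2+\|z\|^2=9\|x\|^2$. The vector
\begin{equation}\label{eq:hopf}
\big(|\zeta|^2-\|z\|^2,\ 2\zeta z\big)
\end{equation}
has norm $|\zeta|^2+\|z\|^2=9\|x\|^2$. Its real coordinates are quadratic forms in $x$ with bounded integer coefficients.

The length of $z$ is $9(i-1)^2+9i-4\le9i^2$. Hence \eqref{eq:hopf} has at most $1+18i^2\le\dim W_i$ real coordinates. Among them are
\[
2\xi_0\xi_0,\quad 2\xi_0\xi_1,\quad\dots,\quad2\xi_0\xi_{i-1},\quad 2(\xi_{i_1}-\xi_{i_2})\xi_{i_3},
\]
the first $i$ as real parts and the last as an imaginary part of entries of $2\zeta z$. Define $q_i(x)$ by listing these $i+1$ coordinates, then the other real coordinates of \eqref{eq:hopf}, and then zeros. This gives \eqref{eq:sphere}.

If $(\xi_0,\dots,\xi_{i-1})=\lambda(v_0,\dots,v_{i-1})$ with $\lambda>0$, then the listed coordinates equal $2\lambda^2(v_0,\dots,v_i)$, because $v_0=1$. The claim about $x_i$ follows by induction. Each $q_i$ depends only on $i,i_1,i_2,i_3$, so the construction runs in logspace.
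\end{proof}

\subsection{From Maps between Spheres to Points}

\begin{proof}[Proof of Lemma~\ref{lem:gamma}]
\emph{1. A cubic form.}
For $\theta=(\theta_0,\dots,\theta_L)\in W$, let
\[
\phi(\theta)=\sum_{i=1}^L\langle q_i(\theta_{i-1}),\theta_i\rangle .
\]
Let $*$ be the symmetric bilinear map on $W$ with $\theta*\theta=\nabla\phi(\theta)$. Differentiating $\|q_{i+1}(x)\|^2=81\|x\|^4$ gives $Dq_{i+1}(x)^\top q_{i+1}(x)=162\|x\|^2x$. At $x=x_i$, this says that $Dq_{i+1}(x_i)^\top x_{i+1}=18x_i$. Therefore
\[
\nabla\phi\Big(\sum_ia_ix_i\Big)=\sum_i\big(9a_{i-1}^2+18a_ia_{i+1}\big)x_i ,
\]
and polarization yields
\begin{equation}\label{eq:star}
\Big(\sum_ia_ix_i\Big)*\Big(\sum_ib_ix_i\Big)=9\sum_i\big(a_{i-1}b_{i-1}+a_ib_{i+1}+a_{i+1}b_i\big)x_i .
\end{equation}
In particular, $Q*Q\subseteq Q$.

\emph{2. Gaussian moments.}
Put $D=d+4$ and $N=\dim W$. The vector of the first $D$ moments of a standard Gaussian is interior to the convex hull of $\{(x,\dots,x^D):x\in\mathbb Q\}$. Otherwise, a separating hyperplane would give a nonconstant nonnegative polynomial with Gaussian mean zero. This moment vector is rational, so it is a convex combination of finitely many such points with rational weights. Clearing denominators gives a multiset $M$ of integers and an integer $\tau\ge1$ such that the uniform distribution on $M$ has the same first $D$ moments as $\mathcal N(0,\tau^2)$. Both $M$ and $\tau$ depend only on $d$.

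Write $|M|=p_1\cdots p_\ell$ as a product of primes. For each factor $p$, take a field of characteristic $p$ whose size lies in $[N,pN]$. Evaluate a uniformly random polynomial of degree less than $D$ at $N$ distinct field elements, and apply a fixed surjective linear map to $\mathbb F_p$. Doing this independently for all factors gives $N$ random elements of $\prod_j\mathbb F_{p_j}$, a set that we identify with $M$. These elements are uniform and $D$-wise independent.

The outcomes form a multiset $\Gamma_0\subseteq\Z^N$ of size $N^{O(1)}$, and it can be listed in logspace. Under the uniform distribution on $\Gamma_0$, every polynomial of degree at most $D$ has the same mean as under $Z\sim\mathcal N(0,\tau^2I)$.

\emph{3. Reweighting.}
Let $\eta=\phi-\frac{\tau^2}{2}\nabla^2\phi$, where $\nabla^2$ is the Laplacian. This polynomial has integer coefficients, and $\mathbb E\,\eta(Z+\theta)=\phi(\theta)$. Put $B=1+\max_{\Gamma_0}|\eta|$, which is polynomially bounded. Define $\Gamma$ by repeating each element $\omega$ of $\Gamma_0$ exactly $B+\eta(\omega)$ times. Completing the square gives
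\[
\mathbb E\big[e^{\langle\theta,Z\rangle}(B+\eta(Z))\big]=e^{\tau^2\|\theta\|^2/2}\big(B+\tau^6\phi(\theta)\big).
\]
Compare the terms of degree $j\le d+1$ in $\theta$, and use $j+3\le D$. We obtain constants $c_j>0$ with
\[
\sum_{\omega\in\Gamma}\langle\theta,\omega\rangle^j=
\begin{cases}
0&\text{if }j=1,\\
c_j\|\theta\|^j&\text{if $j$ is even},\\
c_j\|\theta\|^{j-3}\phi(\theta)&\text{if $j\ge3$ is odd}.
\end{cases}
\]

\emph{4. Polarization.}
The form $\langle\mu_\Gamma(u_1,\dots,u_r),u_{r+1}\rangle$ is the polarization of this polynomial for $j=r+1$. The cases $r=0,1,2$, together with \eqref{eq:star}, give the three stated formulas. For general $r\le d$, polarization writes $\mu_\Gamma(u_1,\dots,u_r)$ as a sum of multiples of the vectors $u_l$ and $u_l*u_{l'}$. Each coefficient is a positive constant times a product of inner products of such vectors. If all $u_l$ lie in $Q$, then all these vectors lie in $Q$, and their inner products are nonnegative. The sum therefore lies in $Q$.
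\end{proof}

\section{Stages and Flags}\label{app:stages}

This appendix proves Theorem~\ref{thm:gap}. Fix $d\ge2$, $k\ge1$ and a program \eqref{eq:program} with $v_L\ge0$. Put $Y=W_1\oplus\dots\oplus W_L$, and let $P\subseteq Y$ be the cone generated by $x_1,\dots,x_L$. Thus $Q=\R_{\ge0}\times P$. Since $P$ is a convex cone, $\dist(\cdot,P)$ is subadditive.

Let $o\in W_L$ be the coordinate vector of the position that holds $v_L$. Then $\langle x_i,o\rangle=0$ for $i<L$, and $\langle x_L,o\rangle$ is a positive multiple of $v_L$. In particular, $\langle\cdot,o\rangle$ is nonnegative on $P$, and it vanishes on $P$ if $v_L=0$.

\subsection{A Single Stage}

A stage lives in $\R\times Y\times\R$, where the first factor is $W_0$. Its admissible inputs form the convex cone
\[
\K_0=\{(a,y,b):\ \dist(y,P)\le b\le a,\ \ \|y\|\le a\}.
\]
Let $\rho$ be a polynomially bounded integer that is at least $|\Gamma|$ and at least the norm of every point of $\Gamma$. Put $\beta=2\rho^2$. The definition of moment maps gives
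\begin{equation}\label{eq:crude}
\|\mu_\Gamma(w_1,\dots,w_r)\|\le\rho^{r+2}\prod_l\|w_l\|\le\beta^{r+1}\prod_l\tfrac12\|w_l\| .
\end{equation}
The \emph{stage} $\Pi$ is the union of three point sets.
\begin{itemize}
\item The \emph{circuit} is $\Gamma\times\{0\}$.
\item The \emph{test} consists of the two points $\pm(0,o,1)$.
\item The \emph{bypass} consists of $\binom{d+1}{\nu}$ copies of $\beta\,(\nu,0,(-1)^{d+1-\nu})$ for each $0\le\nu\le d+1$, and one point $\beta\,(-(d+1)2^d,0,0)$.
\end{itemize}
Each of the three sums to zero, so $\mu_\Pi()=0$.

\begin{lemma}\label{lem:stage}
Let $r\ge1$, let $u_l=(a_l,y_l,b_l)\in\K_0$ for $l\in[r]$, and put $(a',y',b')=\mu_\Pi(u_1,\dots,u_r)$.
\begin{enumerate}[label=(\alph*)]
\item We have $\dist(y',P)\le b'$.
\item If $v_L=0$, $r\le d$ and all $b_l$ are zero, then $b'=0$.
\item If $r=1$, then $b'\ge2\langle y_1,o\rangle$.
\end{enumerate}
\end{lemma}

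\begin{proof}
Define
\[
E=\sum_{l}b_l\prod_{l'\ne l}a_{l'}\quad\text{if }r\le d,\qquad\qquad E=\prod_la_l\quad\text{if }r>d .
\]

\emph{Circuit.} It contributes nothing to $b'$. We claim that its contribution to $y'$ is within distance $\beta^{r+1}E$ of $P$. For $r>d$, this follows from \eqref{eq:crude}, since $\|(a_l,y_l)\|\le2a_l$ and $0\in P$. For $r\le d$, let $\bar y_l$ be the projection of $y_l$ onto the cone $P$. Then $\|\bar y_l\|\le\|y_l\|\le a_l$ and $\|y_l-\bar y_l\|\le b_l$. By Lemma~\ref{lem:gamma}, the arguments $(a_l,\bar y_l)$ produce a vector in $Q$. Replace $\bar y_l$ by $y_l$, one argument at a time. By \eqref{eq:crude}, the total change has norm at most $\beta^{r+1}E$.

\emph{Test.} It contributes $\alpha\,(0,o,1)$, where
\[
\alpha=\big(1+(-1)^{r+1}\big)\prod_l\big(\langle y_l,o\rangle+b_l\big).
\]
Since $\langle y_l,o\rangle\ge-\dist(y_l,P)\ge-b_l$, we have $\alpha\ge0$.

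\emph{Bypass.} It contributes nothing to $y'$. Its contribution to $b'$ is
\[
\beta^{r+1}\sum_{J\subseteq[r]}S(r-|J|,|J|+1)\prod_{l\in J}b_l\prod_{l\notin J}a_l,
\qquad S(i,j)=\sum_{\nu=0}^{d+1}\binom{d+1}{\nu}\nu^i(-1)^{j(d+1-\nu)},
\]
with $0^0=1$. For even $j$, we have $S(i,j)\ge1$. For odd $j$, the number $S(i,j)$ counts surjections $[i]\to[d+1]$. It is then zero for $i\le d$ and at least one for $i>d$. All terms are thus nonnegative. The terms with $|J|=1$ for $r\le d$, or the term with $J=\emptyset$ for $r>d$, show that the contribution is at least $\beta^{r+1}E$.

Adding up, $\dist(y',P)\le\beta^{r+1}E+\alpha\le b'$. This proves (a) and (c). In case (b), every $y_l$ lies in $P$, so $\alpha=0$. The only possible bypass term has $J=\emptyset$, and its coefficient is $S(r,1)=0$.
\end{proof}

\subsection{Stages in Series}

We now work in $\R\times(Y\times\R)^k$, with coordinates
\[
u=(f_0,y_1,f_1,\dots,y_k,f_k).
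\]
We regard $f_j$ and $y_j$ as functions of $u$. The $f_j$ are the flags, and $f_k$ is the last coordinate $f$ of Lemma~\ref{lem:graphs}. Let $e_j$ be the coordinate vector of $f_j$, and put
\[
\K=\{u:(f_{j-1},y_j,f_j)\in\K_0\text{ for all }j\in[k]\}.
\]
Define $\gamma$ from $\Pi$ in the same way as $\beta$ was defined from $\Gamma$. The point set $\Omega$ is the union of:
\begin{itemize}
\item a copy of $\Pi$ in the coordinates $(f_{j-1},y_j,f_j)$, for each $j\in[k]$;
\item an \emph{amplifier}, made of $3^{k-j}$ copies of the triple $2\gamma e_j,-\gamma e_j,-\gamma e_j$, for each $0\le j\le k$;
\item the single point $e_0$.
\end{itemize}
For fixed $d$ and $k$, it is computable in logspace. Its sum is $\mu_\Omega()=e_0$.

Let $r\ge1$ and $u_1,\dots,u_r\in\K$, and consider $u'=\mu_\Omega(u_1,\dots,u_r)$. Put
\[
A_j=\gamma^{r+1}\prod_lf_j(u_l),\qquad\kappa_j=3^{k-j}\big(2^{r+1}+2(-1)^{r+1}\big)\ge6 .
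\]
Then $A_0\ge A_1\ge\dots\ge A_k\ge0$. Let $(a_j',y_j',b_j')$ be the contribution of stage $j$ to $u'$. Vectors $(a,y,b)\in\K_0$ have norm at most $2a$, so the analogue of \eqref{eq:crude} for $\Pi$ gives
\begin{equation}\label{eq:stagebound}
\|(a_j',y_j',b_j')\|\le A_{j-1}.
\end{equation}
Put $a_{k+1}'=0$, and let $b_0'\ge0$ be the contribution of the point $e_0$ to $f_0$. Then $y_j(u')=y_j'$, and for $0\le j\le k$,
\begin{equation}\label{eq:flag}
f_j(u')=b_j'+\kappa_jA_j+a_{j+1}'\ \ge\ b_j'+(\kappa_j-1)A_j .
\end{equation}
Here $b_j'\ge0$ by Lemma~\ref{lem:stage}(a).

\begin{lemma}\label{lem:cone}
For all $r\ge0$, $u_1,\dots,u_r\in\K$ and $s\in[1,2]$, the vector $\Lambda_s\mu_\Omega(u_1,\dots,u_r)$ lies in $\K$. Consequently, $m_s(T)$ and $\Lambda_sm_s(T)$ lie in $\K$ for every rooted tree $T$.
\end{lemma}

\begin{proof}
For $r=0$, the vector is $e_0\in\K$. Let $r\ge1$ and $j\in[k]$. Lemma~\ref{lem:stage}(a), \eqref{eq:stagebound} and \eqref{eq:flag} give
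\[
\dist(y_j',P)\le b_j'\le f_j(u'),\qquad\|y_j'\|\le A_{j-1}\le f_{j-1}(u').
\]
Since $\kappa_{j-1}=3\kappa_j$ and $\kappa_j\ge6$, they also give
\[
2f_j(u')\le2(\kappa_j+2)A_{j-1}\le(3\kappa_j-1)A_{j-1}\le f_{j-1}(u').
\]
Thus $u'\in\K$, and this remains true when $f_k$ is multiplied by $s\in[1,2]$. The statement about trees follows by induction from Lemma~\ref{lem:graphs}(i), because $\K$ is a convex cone.
\end{proof}

\subsection{Zero Output}

\begin{lemma}\label{lem:zero}
Suppose that $v_L=0$. If $j\in[k]$ and $\br_{d+1}(T)<j$, then $f_j(m_s(T))=0$.
\end{lemma}

\begin{proof}
We use induction on $T$, for all $j$ at once. Let $u_1,\dots,u_p\in\K$ be as in Lemma~\ref{lem:graphs}(i). By \eqref{eq:br}, every branch has $\br_{d+1}<j$, and at most $d$ branches have $\br_{d+1}\ge j-1$. Hence all $f_j(u_l)$ are zero, and at most $d$ of the numbers $f_{j-1}(u_l)$ are positive.

We show that $f_j(\mu_\Omega(u_I))=0$ for each $I\subseteq[p]$. For $I=\emptyset$, the vector is $e_0$. Otherwise $A_j=0$, so the value is $b_j'$ by \eqref{eq:stagebound} and \eqref{eq:flag}. If $|I|>d$, then $A_{j-1}=0$, and $b_j'=0$ by \eqref{eq:stagebound}. If $|I|\le d$, then $b_j'=0$ by Lemma~\ref{lem:stage}(b).
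\end{proof}

\subsection{Nonzero Output}

We measure the progress of a message by linear functionals. For $j\in[k]$, let
\[
\psi_{j,0}=f_{j-1},\qquad\psi_{j,i}=\langle y_j,x_i\rangle+2f_j\quad(i\in[L]),\qquad\psi_{j,L+1}=f_j .
\]
On $\K$ we have $\langle y_j,x_i\rangle\ge-\dist(y_j,P)\ge-f_j$. Hence all these functionals are nonnegative on $\K$, and $\psi_{j,i}\ge f_j$ there for $i\ge1$. Applying $\Lambda_s$ to a vector of $\K$ decreases none of them. Since $\psi_{j,L+1}=\psi_{j+1,0}$, we can arrange them in a single sequence $\psi_0,\dots,\psi_{k(L+1)}$ by setting $\psi_{(j-1)(L+1)+i}=\psi_{j,i}$.

\begin{lemma}\label{lem:progress}
Let $0\le t\le k(L+1)$, and suppose that $v_L>0$ or $t\le L$. If $\br_2(T)\ge t$, then $\psi_t(m_s(T))>0$.
\end{lemma}

\begin{proof}
Write $\mu=\mu_\Omega$. We first prove two implications for $u,w\in\K$:
\begin{align}
\psi_{j,i}(u)>0&\implies\psi_{j,i}(\mu(u))>0&&(0\le i\le L+1),\label{eq:keep}\\
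\psi_{j,i-1}(u),\psi_{j,i-1}(w)>0&\implies\psi_{j,i}\big(\mu(u)+\mu(w)+\mu(u,w)\big)>0&&(1\le i\le L+1).\label{eq:step}
\end{align}
Only the case $i=L+1$ of \eqref{eq:step} assumes $v_L>0$.

By \eqref{eq:flag}, a flag that is positive in $u$ is positive in $\mu(u)$. This gives \eqref{eq:keep} for $i\in\{0,L+1\}$. Since $\psi_{j,i}\ge f_j$ for $i\ge1$, it also gives \eqref{eq:keep} when $f_j(u)>0$, and \eqref{eq:step} when $f_j(u)>0$ or $f_j(w)>0$.

We may therefore assume that $f_j$ vanishes on the arguments. Then $(f_{j-1}(u),y_j(u))$ lies in $Q$ and equals $\sum_{i=0}^L\psi_{j,i}(u)x_i$, and likewise for $w$. The $y_j$-parts of $\mu(u)$ and $\mu(u,w)$ come from the circuit and the test of stage $j$. The test adds a nonnegative multiple of $o$, and $\langle o,x_i\rangle\ge0$. For $i\in[L]$, Lemma~\ref{lem:gamma} thus gives
\[
\psi_{j,i}(\mu(u))\ge c\,\psi_{j,i}(u),\qquad\psi_{j,i}(\mu(u,w))\ge c'\,\psi_{j,i-1}(u)\,\psi_{j,i-1}(w).
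\]
For the case $i=L+1$ of \eqref{eq:step}, Lemma~\ref{lem:stage}(c) and \eqref{eq:flag} give
\[
f_j(\mu(u))\ge2\langle y_j(u),o\rangle=2\psi_{j,L}(u)\langle x_L,o\rangle>0 .
\]
Both implications are proved.

Now use induction on $T$. By Lemma~\ref{lem:cone}, the functional $\psi_t$ is nonnegative on every term of $\sum_I\mu(u_I)$, so one positive term suffices. For $t=0$, take $\mu()=e_0$. For $t\ge1$, apply \eqref{eq:br}. If some branch has $\br_2\ge t$, use \eqref{eq:keep}. Otherwise two branches have $\br_2\ge t-1$, and we use \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Choose $d\ge2$ and $k\ge1$ such that $R$ is a subgraph of $T_{d+1,k}$. Convert $\Phi$ into a program \eqref{eq:program} with $v_L\ge0$, where $v_L=0$ exactly when $\Phi=0$. Let $G,H$ be the graphs obtained from $\Omega$ by Lemma~\ref{lem:graphs}, and put $t=k(L+1)+1$. By Lemma~\ref{lem:cone}, all summands in Lemma~\ref{lem:graphs}(ii) are nonnegative.

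In case (a), $T$ does not contain $T_{d+1,k}$. Every rooted tree $T_e'$ then has $\br_{d+1}<k$, and all summands vanish by Lemma~\ref{lem:zero}.

In case (b), take a subdivision of $T_{2,t}$ in $T$, and let $e$ be one of its edges at its root. Both $T_e'$ and $T_e''$ have $\br_2\ge k(L+1)$. Since $\psi_{k(L+1)}=f_k$, Lemma~\ref{lem:progress} shows that the summand of $e$ is positive for all $s$.
\end{proof}

\section{Classes of Trees}\label{app:classes}

\subsection{Hardness}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For every $t$, some member of $\F$ contains $T_{2,t}$. If $\F$ avoids $R$, then Theorem~\ref{thm:gap} reduces PIT to $\HomInd(\F)$.

For P-hardness, we reduce from the evaluation of monotone Boolean circuits of fan-in two \cite{Gold}. A gate $g=g'\wedge g''$ yields the \emph{rule} $(g',g'';g)$. A gate $g=g'\vee g''$ yields the two rules $(g',g';g)$ and $(g'',g'';g)$. Use one coordinate vector $e_g$ for each gate or input, with the output last. Let $\Omega$ consist of the points $\pm e_g$ for all $g$, one more point $e_g$ for each true input, and the four points
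\[
\epsilon_1e_{g'}+\epsilon_2e_{g''}+\epsilon_1\epsilon_2e_g,\qquad\epsilon_1,\epsilon_2\in\{\pm1\},
\]
for each rule $(g',g'';g)$.

We claim that the moment maps preserve the cone of nonnegative vectors supported on true gates. This is clear for the points on the axes. For a rule, nonnegativity holds because every monomial in $\epsilon_1,\epsilon_2$ has a nonnegative sum. If all gates of the rule are false, it contributes zero. If all are true, there is nothing more to check. In the remaining cases, a permutation of the four points fixes the true coordinates and negates the false ones, so the false coordinates of the contribution vanish. For a conjunction with one false premise, this permutation flips the sign belonging to that premise. For a true disjunction with a false premise, it flips both signs.

All messages therefore lie in this cone. If the output is false, Lemma~\ref{lem:graphs}(ii) shows that $G$ and $H$ agree on all trees.

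Next, if $\br_2(T)\ge t$, then $m_s(T)$ is positive at every true gate of depth at most $t$. This follows by induction from \eqref{eq:br} and three facts. The vector $\mu_\Omega()$ is positive at true inputs. The points $\pm e_g$ give $\mu_\Omega(u)[g]\ge2u[g]$. A rule gives $\mu_\Omega(u,w)[g]\ge4u[g']\,w[g'']$. If the output is true and has depth $t$, then every tree containing $T_{2,t+1}$ distinguishes $G$ from $H$, as in the proof of Theorem~\ref{thm:gap}. Since P is closed under complement, $\HomInd(\F)$ is P-hard.
\end{proof}

\subsection{Dichotomy}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
The complexity statements follow from Theorem~\ref{thm:hard} and the upper bounds in Section~\ref{sec:prelim}. For the canonization, we follow the automata constructions of \cite{Cat,Simp,CS}.

Suppose that $\F$ avoids $T_{2,t}$. We build rooted trees on a stack with three instructions. The instruction $\mathsf{new}$ pushes a single vertex, $\mathsf{up}$ adds a new root above the top tree, and $\mathsf{glue}$ identifies the roots of the top two trees. If a branch of largest $\br_2$ is always built first, then a tree $T$ needs stack height at most $\br_2(T)+1$, by \eqref{eq:br}. Height $t$ thus suffices for all members of $\F$.

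By recognizability, rooted trees fall into finitely many \emph{types} such that the type determines membership in $\F$ and the instructions act on types. Given $G$, define a weighted automaton whose states are stacks of at most $t$ pairs, each consisting of a type and a vertex of $G$. All transitions have weight one and update the types. In addition, $\mathsf{new}$ chooses any vertex, $\mathsf{up}$ moves the top vertex to any neighbor, and $\mathsf{glue}$ requires the top two vertices to be equal. The automaton starts from the empty stack and accepts at single pairs whose type belongs to $\F$.

If a word builds a tree $T\in\F$ within height $t$, its weight is $\hom(T,G)$. All other words have weight zero. Hence two graphs give equivalent automata exactly when their counts over $\F$ agree. A minimal equivalent automaton over $\mathbb Q$ can be computed in polynomial time and is unique up to a change of basis \cite{Sch,Kiefer}. Express it in the basis of forward vectors selected greedily in the length-lexicographic order of words, which breadth-first search finds. The result depends only on the weights of words, so it is a canonization.

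Finally, let $\F$ be closed under topological minors. It is described by finitely many excluded trees \cite{Kruskal} and is therefore definable. Unless it is the class of all trees, it avoids a tree. Each $T_{2,t}$ is subcubic, and each subcubic tree is a subgraph of some $T_{2,t}$. Thus $\F$ has unbounded pathwidth exactly when it includes all subcubic trees. This gives the last two rows of Table~\ref{tab:main}. The first row is due to \cite{Dvorak,Grohe}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
The classes in (a) and (b) are definable and include all subcubic trees. The first avoids $T_{\Delta+1,1}$. The second avoids $T_{4,h+1}$, because $h$ rounds of leaf removal leave only vertices of the spine. Theorem~\ref{thm:dichotomy} applies to both.

For (c), let $\sigma$ have degree $p\ge2$. The functions $z\mapsto\sigma(\langle w,z\rangle+b)$ span exactly the polynomials in $z$ of degree at most $p$. By induction, the possible channels of layer $\ell$, regarded as functions of the graph and the vertex, span the same space as the rooted homomorphism counts of trees of depth at most $\ell$ with at most $p$ children per vertex. The trees that can be rooted in this way, for some $\ell$, are exactly those of maximum degree at most $p+1$. Hence (c) is the problem in (a) with $\Delta=p+1$.
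\end{proof}

\subsection{Length of Incidence Bases}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
Let $d\ge2$ bound the degrees in $\F$, and take $k=1$. Use the program with
\[
v_1=0,\quad v_2=-1,\quad v_3=2,\quad v_i=v_{i-1}^2\ \ (4\le i<L),\quad v_L=0 .
\]
It has the form \eqref{eq:program}, and $v_{L-1}=2^{2^{L-4}}$. Let $G$ be the graph constructed from it in Appendix~\ref{app:stages}. Its order satisfies $L\le n\le L^{O(1)}$.

Let $\pi$ be the linear map on $\R^{V(G)}$ that sends the coordinate vector of each vertex over $\omega$ to $\omega$. Its matrix has integer entries of absolute value at most $n$. By the proof of Lemma~\ref{lem:graphs}, it maps the column of a rooted tree $T$ to a positive multiple of $m_2(T)$.

Every rooted member $T$ of $\F$ has $\br_{d+1}(T)=0$. Lemma~\ref{lem:zero} gives $f_1(m_2(T))=0$, and Lemma~\ref{lem:cone} then gives $y_1(m_2(T))\in P$. So the $W_L$-component of $\pi(w)$ is a multiple of $x_L$ for every $w$ in the column space. Some column has $\br_2(T)\ge L$, and for this column the multiple is nonzero by Lemma~\ref{lem:progress}.

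Every basis therefore has an element $w$ for which the multiple is nonzero. Two coordinates of $\pi(w)$ then have ratio $v_{L-1}/v_0=2^{2^{L-4}}$. If $w$ is rational of bit length $B$, this ratio has bit length $O(B+\log n)$. Hence $B=\Omega(2^L)$, which is at least $2^{n^\varepsilon}$ for a suitable $\varepsilon>0$ and all large $L$.
\end{proof}

\end{document}
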